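\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\dN}{\mathcal{N}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}

\title{\bf Markov Chain Monte Carlo for Log-Concave Latent Gaussian Models at Nearly Gaussian Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a rejection-free sampler for latent Gaussian models with $d$ latent variables, any prior covariance and any log-concave likelihood factors. Costs are counted in exact arithmetic, and solving a one-dimensional convex equation counts as one operation. With a suitable constant preconditioner, the ergodic average of every square integrable function has at most seven times the variance that independent sampling would give, and an iteration at stationarity has expected cost $O(d^2\sqrt{\log d})$. The constants are universal, so no smoothness, conditioning or closeness to a Gaussian is needed. Given an approximate mode and crude inner and outer radii, which enter only through logarithms, the preconditioner and a starting state are found with high probability in $\widetilde O(d^3)$ operations, using fast matrix multiplication. Under the same conditions the marginal likelihood is estimated to relative error $\varepsilon$, with probability $3/4$, in $\widetilde O(d^3/\varepsilon^2)$ operations. Up to logarithms, the dependence on $d$ is that of the usual Cholesky computations for a conjugate model.
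\end{abstract}

\section{Introduction}

Gaussian process classification, log-Gaussian Cox processes and many other Bayesian models lead to a posterior of the form
\begin{equation}\label{eq:lgm}
\pi(x)=\frac1{Z_0}\exp\Big\{\sum_{i=1}^d g_i(x_i)\Big\}\,\dN(x|0,\Sigma_0),\qquad x\in\R^d,\quad d\ge2,
\end{equation}
where each log-likelihood factor $g_i$ is concave and $Z_0$ is the marginal likelihood. Markov chain Monte Carlo (MCMC) estimates $\pi(F)$ by the average $\mu_n(F)$ of $F$ over $n$ states of a chain. For a stationary chain, its accuracy is described by
\[
\sigma_F^2=\lim_{n\to\infty}n\Var\{\mu_n(F)\}.
\]
The cost of one effective sample is the cost of an iteration multiplied by $\sigma_F^2/\Var_\pi(F)$. Quadratic $g_i$ set the benchmark. In that case one Cholesky factorization, costing $O(d^3)$, gives $Z_0$, and each independent draw then costs $O(d^2)$.

A series of samplers aims at this benchmark for non-Gaussian likelihoods while keeping an $O(d^2)$ iteration. It includes the Crank--Nicolson methods of \citet{cotter}, the marginal sampler of \citet{tp} and the Gaussian invariant Langevin sampler (GI-MALA) of \citet{gi}. The last paper isolates the principle that the proposal should be reversible with respect to any Gaussian target, so that on such a target nothing is rejected. It reports large gains in effective sample size. Two obstacles still separate these methods from the benchmark.

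\begin{enumerate}
\item[(a)] The departures from Gaussianity of the $d$ factors add up in the acceptance ratio. As \citet{gi} observe, on a non-Gaussian product target the step size of GI-MALA shrinks with $d$ and the sampler approaches ordinary MALA. See \citet{pitt} for a related analysis of autoregressive proposals.
\item[(b)] The curvature of the likelihood can vary by orders of magnitude over the posterior, and for censored observations it need not exist. No constant preconditioner then makes the target well conditioned.
\end{enumerate}

We show that the benchmark can be met, up to logarithms, for all models \eqref{eq:lgm}. The invariance principle is extended from Gaussians to the whole class: our proposal is reversible with respect to the posterior itself. We work in exact arithmetic and count the intersection of a line with the graph of one $g_i$ as one operation (Assumption A1). The results are as follows.

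\begin{enumerate}
\item[(i)] Let the preconditioner be the covariance matrix of an augmented posterior, or any matrix within a constant factor of it. Then $\sigma_F^2\le7\Var_\pi(F)$ for all $F\in L^2(\pi)$, and a stationary iteration has expected cost $O(d^2\sqrt{\log d})$, with a universal constant.
\item[(ii)] Suppose that we know a ball on which the log posterior is within $O(d)$ of its maximum, and a crude bound on the posterior spread (Assumption A2). Then a preconditioner with the guarantees in (i) and a starting state are found with high probability in $\widetilde O(d^3)$ operations. This step uses fast matrix multiplication.
\item[(iii)] Under the conditions of (ii), $\log Z_0$ is estimated to within $\varepsilon$, with probability $3/4$, in $\widetilde O(d^3/\varepsilon^2)$ operations.
\end{enumerate}
Here $\widetilde O$ hides powers of the logarithms of $d$, of the inverse tolerances and of the ratio of the two radii in A2. For logistic and probit classification, A2 holds at the origin for every kernel and all labels.

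Earlier guarantees are of two main kinds. Those of the first kind depend on a condition number $\kappa$. The Gibbs sampler needs order $\kappa$ sweeps, up to logarithms \citep{alz}, and the method of \citet{cclz} needs $\widetilde O(\kappa d^{1/5})$ gradients. At fixed $\kappa$ and accuracy the number of gradients can be subpolynomial in $d$ \citep{openai,guo26}. For logistic likelihoods it is polylogarithmic under a further incoherence condition \citep{lsv}. In Gaussian process classification with unit prior variances, however, $\kappa$ can be of order $d$ after whitening by the prior, and for Poisson or censored observations it is infinite. Guarantees of the second kind hold for all log-concave targets, but use $\widetilde O(d^2)$ evaluations of the density per sample after rounding \citep{kv25}. A direct evaluation of \eqref{eq:lgm} already costs $O(d^2)$. Result (i) gives an effective sample for the price of $O(\sqrt{\log d})$ such evaluations.

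Several ingredients are known. One auxiliary variable per factor is used by \citet{dww}, and in epigraph form by \citet{kv24}. Reflecting trajectories are used by \citet{neal}, \citet{pp} and \citet{gp}, and \citet{chalkis} precompute inner products to make a reflection in a polytope cheap. \citet{lw} and \citet{el} showed that, for convex potentials, randomized Hamiltonian dynamics relaxes in a time given by the square root of the Poincar\'e constant. The latter allow smooth boundaries. We give a short version of that argument for arbitrary convex domains, and bound the Poincar\'e constant by the theorem of \citet{klartag}.

Our contribution starts from a representation of \eqref{eq:lgm} in which every constraint involves only two linear functions of the state. A reflection then costs $O(d)$, and the rate of reflections at each constraint is controlled by a $2\times2$ covariance matrix, whatever the shape of $g_i$. This is a constraint-by-constraint form of the perimeter bound of \citet{ek}. Since these small matrices can be estimated from very few samples, the sampler can be run long before the full covariance is known, which leads to (ii). For (iii) we use a path of distributions on which one preconditioner works throughout.

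\subsection{Outline}

Section \ref{sec:sampler} defines the sampler, and Section \ref{sec:lgm} applies it to latent Gaussian models. Section \ref{sec:precond} explains how the preconditioner is learned. Section \ref{sec:theory} states the theorems and Section \ref{sec:discussion} discusses their limits. The proofs are in the appendix. The letter $C$ denotes positive universal constants that may change from line to line.

\section{Rejection-free MCMC for planar targets}\label{sec:sampler}

\begin{definition}[Planar target]
A planar target with $m$ walls is a probability density on $\R^p$ of the form
\[
\Pi(w)=\frac1Z\exp(-c^\top w)\prod_{i=1}^m I(B_iw\in K_i),
\]
where each $B_i$ is a $2\times p$ matrix of rank two and each $K_i\subset\R^2$ is closed and convex.
\end{definition}

Integrability forces the kernels of the $B_i$ to meet only at zero, so $p\le2m$. We write $S$ for the covariance matrix of $\Pi$ and put $S_i=B_iSB_i^\top$.

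We add a height $h$ and consider the density $\bar\Pi\propto e^{-h}$ on the convex set
\[
\Omega=\{(w,h):\ B_iw\in K_i\text{ for all }i,\ h\ge c^\top w\}.
\]
Under $\bar\Pi$, the vector $w$ has law $\Pi$ and $h-c^\top w$ is an independent standard exponential variable. Given a positive definite preconditioner $A$ and a mean duration $\tau>0$, put $\bar A=\diag(A,p+1)$. One transition from $w$ is as follows.

\begin{enumerate}
\item Draw $h$ given $w$, a velocity $v\sim\dN(0,\bar A)$ and an exponential duration with mean $\tau$, all independently.
\item Move $(w,h)$ for that duration, starting with velocity $v$. The acceleration is zero in $w$ and $-(p+1)$ in $h$. On meeting the boundary of $\Omega$ at a point with normal $\nu$, reflect:
\begin{equation}\label{eq:reflect}
v\leftarrow v-2\,\frac{\nu^\top v}{\nu^\top\bar A\nu}\,\bar A\nu .
\end{equation}
\item Return the final value of $w$.
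\end{enumerate}
We denote the kernel by $P$. The height carries all of the potential energy, so each $B_iw$ moves along a straight line between reflections.

The number of reflections is governed by
\begin{equation}\label{eq:R}
\cR(A)=m+(c^\top Ac)^{1/2}+\sum_{i=1}^m\big\{\tr(S_i^{-1}B_iAB_i^\top)\big\}^{1/2}.
\end{equation}
This function is increasing, concave and subadditive on positive semidefinite matrices. It satisfies $\cR(S)\le4m$, because $c^\top Sc\le p$ by fact F2 in the appendix.

\begin{proposition}\label{prop:flow}
For every planar target, every positive definite $A$ and every $\tau>0$, the transition is almost surely well defined from $\Pi$-almost every state, and $P$ is reversible with respect to $\Pi$. If $w\sim\Pi$, the expected number of reflections is at most $C\tau\cR(A)$.
\end{proposition}

To choose $\tau$, let $\psi_p=C\sqrt{\log p}$ be the bound of \citet{klartag}, recalled in F4. Running the sampler \emph{with parameters $(A,\Lambda)$} means taking
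\[
\tau=\psi_{p+1}\sqrt{2\Lambda}.
\]
The number $\Lambda\ge1$ is meant to satisfy $S\preceq\Lambda A$.

\section{Application to latent Gaussian models}\label{sec:lgm}

Consider a probability density on $\R^d$ proportional to $e^{-\Phi}$, where
\begin{equation}\label{eq:ridge}
\Phi(\theta)=\sum_{i=1}^m\phi_i(a_i^\top\theta),
\end{equation}
the $a_i$ are nonzero, and the $\phi_i:\R\to(-\infty,\infty]$ are convex and lower semicontinuous. Its \emph{augmentation} is the density of $w=(\theta,t)\in\R^{d+m}$ given by
\begin{equation}\label{eq:aug}
\Pi(\theta,t)=\frac1Z\exp\Big(-\sum_it_i\Big)\prod_{i=1}^mI\{t_i\ge\phi_i(a_i^\top\theta)\}.
\end{equation}
This is a planar target, with $B_iw=(a_i^\top\theta,t_i)$ and $K_i$ the epigraph of $\phi_i$. The marginal of $\theta$ is $e^{-\Phi}/Z$, and the slacks $t_i-\phi_i(a_i^\top\theta)$ are standard exponential variables, independent of each other and of $\theta$.

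For the model \eqref{eq:lgm}, write $\Sigma_0=LL^\top$ and $x=L\theta$. Take $\phi_i=-g_i$ with $a_i^\top$ the $i$th row of $L$, and add the $d$ prior terms $\theta_k^2/2$. Then
\[
m=2d,\qquad p=3d,\qquad Z=(2\pi)^{d/2}Z_0 .
\]
We need only that the prior variances and $Z_0$ are positive and that the $g_i$ are concave and upper semicontinuous. The value $-\infty$ is allowed. This covers logistic, probit and Poisson likelihoods, quantile regression, and Gaussian vectors restricted to a box. In the last case $Z_0$ is a multivariate normal probability.

\begin{assumption}[A1]
Each of the following counts as one operation: an exact arithmetic operation, comparison, square root or logarithm; a scalar Gaussian or exponential draw; and, given $y\in K_i$ and $\dot y\in\R^2$, the computation of $\sup\{s\ge0:y+s\dot y\in K_i\}$ together with a supporting line at the exit point, if there is one. For \eqref{eq:aug}, so does an evaluation of $\phi_i$.
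\end{assumption}

For an epigraph the exit time solves a one-dimensional convex equation. It is a quadratic equation for the prior terms and for all other walls that we add below.

\begin{proposition}\label{prop:cost}
Let $B$ be the matrix obtained by stacking $B_1,\dots,B_m$ and $c^\top$. Suppose that $AB^\top$, $BAB^\top$ and a matrix $Q$ with $O(m)$ columns and $QQ^\top=A$ have been stored. Under A1, a transition with $k$ reflections costs $O(m^2+km)$ operations.
\end{proposition}

\section{Learning the preconditioner}\label{sec:precond}

\subsection{A crude preconditioner}

Estimating $S$ from samples takes order $m$ of them, whereas the matrices $S_i$ can all be estimated from a polylogarithmic number. Given estimates $\widehat S_i$, define
\begin{equation}\label{eq:crude}
A_0=\Big(\sum_{i=1}^mB_i^\top\widehat S_i^{-1}B_i+\frac{cc^\top}{p}\Big)^{-1}.
\end{equation}
Since $A_0^{-1}$ dominates each of its summands, $B_iA_0B_i^\top\preceq\widehat S_i$ and $c^\top A_0c\le p$. Hence, if every $\widehat S_i$ is within a universal factor of $S_i$,
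\begin{equation}\label{eq:crudebounds}
\cR(A_0)\le Cm,\qquad \tr(A_0^{-1}S)=\sum_i\tr(\widehat S_i^{-1}S_i)+\frac{c^\top Sc}{p}\le C_0m
\end{equation}
for a universal constant $C_0\geq1$. In particular $S\preceq C_0mA_0$, so the sampler with parameters $(A_0,C_0m)$ loses only a factor $\sqrt m$ in cost.

\subsection{Algorithmic summary}\label{sec:algo}

Let $\Pi$ be the augmentation of \eqref{eq:ridge}. We use the following initial information.

\begin{assumption}[A2]
We know $\theta_0\in\R^d$, radii $0<r_0\le r_1$ and a number $\Delta\ge m$ such that $\Phi\le\inf\Phi+\Delta$ on the ball of radius $r_0$ about $\theta_0$, and $\E_\Pi|\theta-\theta_0|^2\le r_1^2$.
\end{assumption}

For $s>0$, let $\Pi_s$ be the planar target obtained from $\Pi$ by adding coordinates $t'_1,\dots,t'_d$, walls $t'_k\ge(\theta_k-\theta_{0k})^2/2$ and the factor $\exp(-s\sum_kt'_k)$. It has at most $2m$ walls, its support does not depend on $s$, and its $\theta$-marginal is proportional to $\exp\{-\Phi(\theta)-s|\theta-\theta_0|^2/2\}$. For a failure probability $\varepsilon\in(0,1/2)$, put
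\[
\ell=\Big\lceil C\log\frac{\Delta r_1}{\varepsilon r_0}\Big\rceil
\]
with $C$ sufficiently large.

\medskip\noindent
{\bf Step 1 (reaching the target).} Put $s=e^{3\ell}/r_0^2$. Create two groups of $\ell^6$ independent walkers by drawing $\theta\sim\dN(\theta_0,I/s)$ and then drawing $(t,t')$ given $\theta$. Repeat the following until $s\le e^{-\ell}/r_1^2$.
\begin{itemize}
\item Multiply $s$ by $1-1/(8\ell\sqrt\Delta)$.
\item Form \eqref{eq:crude} for $\Pi_s$ from the sample covariances of the second group. Give each walker of the first group $4\ell$ transitions for $\Pi_s$ with parameters $(A_0,C_0m)$.
\item Do the same with the roles of the two groups exchanged.
\end{itemize}
Finally discard $t'$.

\medskip\noindent
{\bf Step 2 (refining the preconditioner).} Form $A_0$ for $\Pi$ from the first group. Let $J=\lceil\log_2(C_0m)\rceil$ and $\vartheta_j=2^{J-j}$. For $j=1,\dots,J$, run two unused walkers $w,w'$ of the second group independently, with parameters $(A_{j-1},8\vartheta_{j-1})$. Record $y=(w-w')/\sqrt2$ every $12\ell$ transitions, until there are $N_j=8\ell(C_12^j+1)$ records, where $C_1$ is a universal integer. Put
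\[
A_j=A_0+\frac1{N_j}\sum_{k=1}^{N_j}y_ky_k^\top .
\]
Return $A=A_J$ and one more unused walker $w_0$ of the second group.

\medskip\noindent
{\bf Step 3 (sampling).} Run the sampler from $w_0$ with parameters $(A,8)$.

\medskip
Step 1 combines Gaussian cooling \citep{cv} with ensemble preconditioning \citep{lmw}. The two groups keep each preconditioner independent of the walkers that it moves. Step 2 follows the idea of \citet{jllv} that more samples should be drawn as they become cheaper. As in \citet{kz}, they come from dependent states of a chain.

\section{Theory}\label{sec:theory}

\subsection{Spectral gap and asymptotic variance}

\begin{theorem}\label{thm:gap}
Let $\Pi$ be a planar target and let $S\preceq\Lambda A$ with $\Lambda\ge1$. On the mean zero functions in $L^2(\Pi)$, the kernel with parameters $(A,\Lambda)$ has its spectrum in $[0,3/4]$. Consequently, for the stationary chain,
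\[
n\Var\{\mu_n(F)\}\le\sigma_F^2\le7\Var_\Pi(F)\qquad\text{for all }F\in L^2(\Pi),\ n\ge1 .
\]
Under A1, once the matrices of Proposition \ref{prop:cost} are stored, a stationary transition has expected cost at most $Cm\cR(A)\sqrt{\Lambda\log(2m)}$.
\end{theorem}

If $S/\lambda\preceq A\preceq\lambda S$ and $\Lambda=\lambda$, the cost is thus at most $C\lambda m^2\sqrt{\log(2m)}$. The proof uses a solution of the Poisson equation of the reflected Langevin diffusion as a test function. The algorithm never computes this solution.

\subsection{Cost of the initialization}

\begin{theorem}\label{thm:cold}
Let $\Pi$ be the augmentation of \eqref{eq:ridge}, and assume A1 and A2. Steps 1 and 2 can be coupled with a pair $(A^*,w^*)$ of independent random variables satisfying
\[
w^*\sim\Pi,\qquad S\preceq8A^*,\qquad \E\,\cR(A^*)\le Cm,
\]
in such a way that they return $(A^*,w^*)$ on an event $\mathcal E$ of probability at least $1-\varepsilon$. If $m\times m$ matrices are multiplied and inverted in $O(m^{5/2})$ operations, then
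\[
\E[\,\mathrm{cost}\cdot I(\mathcal E)\,]\le m^{5/2}\Delta^{1/2}\ell^{C}.
\]
\end{theorem}

Such matrix algorithms exist \citep{cw}. With classical ones the bound becomes $m^3\Delta^{1/2}\ell^C$. By Markov's inequality, stopping the algorithm at $k$ times the bound adds at most $1/k$ to the failure probability.

\subsection{Marginal likelihood}

Use coordinates in which $A=I$; this changes $\log Z$ by the known amount $\frac12\log\det A$. With $\Ent$ denoting differential entropy and $w\sim\Pi$,
\begin{equation}\label{eq:logZ}
\log Z=\Ent(w)-\E(c^\top w).
\end{equation}
The second term is estimated by an ergodic average. The first is an integral over $u>0$ involving
\begin{equation}\label{eq:M}
M(u)=\E\tr\Cov(w\,|\,Y),\qquad Y=w+\sqrt u\,\xi,\qquad \xi\sim\dN(0,I),
\end{equation}
by de Bruijn's identity in the form of \citet{gsv}. The law of $w$ given $Y$ again has a planar augmentation, and $w$ is already an exact draw from that law. Running the sampler for it from $w$ gives a state $w'$, and $|w-w'|^2/2$ estimates $M(u)$ with negligible bias.

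\begin{theorem}\label{thm:Z}
Let $\Pi$ be a planar target and assume A1. Suppose that we are given a draw from $\Pi$, a number $\lambda\ge1$ and a matrix $A$ with $S\preceq8A$ and $\cR(A)\le\lambda m$. For every $\varepsilon\in(0,1/2)$ there is an estimator of $\log Z$ with mean squared error at most $\varepsilon^2$ and expected cost at most $C\lambda m^3\varepsilon^{-2}\log^C(2\lambda m/\varepsilon)$.
\end{theorem}

\subsection{Consequences for latent Gaussian models}

\begin{corollary}\label{cor:lgm}
Consider a model \eqref{eq:lgm} as in Section \ref{sec:lgm}, and assume A1.
\begin{enumerate}
\item[(i)] With parameters $(S,1)$, the stationary chain has $\sigma_F^2\le7\Var_\pi(F)$ for all $F\in L^2(\pi)$, and expected cost at most $Cd^2\sqrt{\log d}$ per iteration.
\item[(ii)] Assume also A2 with $\Delta=O(d)$, and use fast matrix multiplication. On an event of probability at least $1-\varepsilon$, Steps 1 and 2 have expected cost $\widetilde O(d^3)$, and the chain of Step 3 coincides with a stationary chain that satisfies both bounds in (i). The expected cost per iteration here includes an average over the preconditioner.
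\item[(iii)] Under the conditions of (ii), $\log Z_0$ can be estimated to within $\varepsilon$, with probability at least $3/4$, in $\widetilde O(d^3/\varepsilon^2)$ operations.
\item[(iv)] For binary classification with the logistic or probit link, A2 holds with $\theta_0=0$, $\Delta=3d$, $r_1^2=2d$ and $r_0^{-2}=\max\{1,\max_i(\Sigma_0)_{ii}\}$.
\end{enumerate}
\end{corollary}

For classification, then, the kernel and the labels do not enter the bound on the cost of an effective sample. The other two bounds depend on them only through the logarithm of the largest prior variance.

\section{Discussion}\label{sec:discussion}

Gaussian invariance makes a sampler efficient when the posterior is close to a Gaussian. For latent Gaussian models with log-concave factors, we have shown that an effective sample can be obtained at nearly the cost of a Gaussian draw without any such closeness. The factor $\sqrt{\log d}$ comes only from F4, and any improvement of that bound carries over.

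The results have limits. They are theoretical, the powers of the logarithms in Theorems \ref{thm:cold} and \ref{thm:Z} are large, and we have not analysed rounding errors in the exit times. The covariance hyperparameters are held fixed. Theorem \ref{thm:gap} bounds all correlations between states of the chain, but does not say that thinned states are jointly close to independent draws in total variation. For regression models with $m\gg d$ observations, our cost per iteration is of order $m^2$ up to a logarithm, while a gradient costs $md$. Closing that gap is a natural next question.

\appendix
\section{Proofs}

We use four facts about log-concave distributions.
\begin{itemize}
\item[F1.] Linear images and convolutions of log-concave laws are log-concave. A real log-concave variable with mean zero and variance one satisfies $\Pr(|X|>t)\le Ce^{-t/C}$, and so has a bounded fourth moment. A log-concave density on $\R^2$ with mean zero and identity covariance is at most $Ce^{-|y|/C}$ \citep{lv,bgvv}.
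\item[F2.] If $X$ has a log-concave density $f$ on $\R^p$, then $\Var\{\log f(X)\}\le p$ \citep{fmw}.
\item[F3.] For a density $e^{-W}$ with $W$ smooth and convex, $\Var(f)\le\E(b^\top\nabla^2W\,b)$ whenever $\nabla f=\nabla^2W\,b$. A density that is a log-concave function times $e^{-|y|^2/(2u)}$ satisfies $\Var(f)\le u\,\E|\nabla f|^2$ \citep{bl}.
\item[F4.] A log-concave law on $\R^p$, $p\ge2$, with covariance at most $\lambda I$ satisfies $\Var(f)\le\lambda\psi_p^2\,\E|\nabla f|^2$, where $\psi_p=C\sqrt{\log p}$ \citep{klartag}.
\end{itemize}

\subsection{Proof of Proposition \ref{prop:flow}}\label{app:flow}

Use the coordinates $z=\bar A^{-1/2}(w,h)$. Then $\bar\Pi(z)\propto\exp(-\gamma^\top z)$ on $\Omega$ for a constant vector $\gamma$. The velocity is standard Gaussian, the acceleration is $-\gamma$, and \eqref{eq:reflect} is Euclidean reflection. Put $\mu=\bar\Pi\otimes\dN(0,I)$. Let $\mathcal H$ be surface measure on $\partial\Omega$. The inward unit normal $\nu$ is unique $\mathcal H$-almost everywhere.

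\medskip\noindent\emph{The boundary measure.} Since $\Omega$ is convex,
\begin{equation}\label{eq:perimeter}
\mathcal P:=\int_{\partial\Omega}\bar\Pi\,d\mathcal H\le\liminf_{\delta\downarrow0}\delta^{-1}\,\bar\Pi\{\dist(z,\Omega^c)<\delta\}.
\end{equation}
We bound the right side one constraint at a time. Standardize $B_iw$ to have mean zero and identity covariance, and let $K$ be the image of $K_i$. A displacement of $z$ of length $\delta$ moves the standardized vector by at most
\[
\delta_i=\delta\{\tr(S_i^{-1}B_iAB_i^\top)\}^{1/2}.
\]
The intersection of $K$ with the disc of radius $k$ about the origin is convex, so its perimeter is at most $2\pi k$. Its points within $\delta_i$ of $K^c$ therefore have area at most $2\pi k\delta_i$. By F1, wall $i$ contributes probability at most $\sum_{k\ge1}Ce^{-(k-1)/C}2\pi k\delta_i\le C\delta_i$.

The same displacement changes the exponential variable $h-c^\top w$ by at most $\delta(c^\top Ac+p+1)^{1/2}$, which bounds the contribution of the last constraint. Hence $\mathcal P\le C\cR(A)$.

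\medskip\noindent\emph{The flow.} Let $\Gamma_+$ and $\Gamma_-$ consist of the pairs $(z,v)$ such that $z\in\partial\Omega$ has a unique normal and $v^\top\nu$ is positive or negative, respectively. Give both sets the flux measure
\[
d\rho=|v^\top\nu|\,\bar\Pi(z)\,\dN(v|0,I)\,d\mathcal H(z)\,dv .
\]
Each has finite mass $\mathcal P/\sqrt{2\pi}$.

Along a free path, $h-c^\top w$ is a strictly concave quadratic function of time. So every free path from an interior point meets $\partial\Omega$ in both time directions. The map
\[
(z,v,s)\mapsto(z+sv-s^2\gamma/2,\ v-s\gamma),\qquad z\in\partial\Omega,
\]
is locally Lipschitz, has Jacobian $|v^\top\nu|$ and conserves $\gamma^\top z+|v|^2/2$. By the area formula, almost no state has its previous or next boundary hit outside $\Gamma_+\cup\Gamma_-$. Moreover, if $T>0$ is the flight time from a point of $\Gamma_+$, the map identifies $\mu$ with $\rho\otimes ds$ on $\{(z,v)\in\Gamma_+,\ 0<s<T\}$.

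The same holds backwards in time from $\Gamma_-$. Comparing the two descriptions shows that free flight from $\Gamma_+$ to $\Gamma_-$ preserves $T\,d\rho$, and hence $\rho$. Reflection also preserves $\rho$. The map from one reflection to the next is thus an almost everywhere invertible, measure preserving map of the finite measure space $(\Gamma_+,\rho)$.

By Poincar\'e recurrence, the flight times along almost every orbit have infinite sum in both directions. The dynamics is therefore defined for all times, and it is the suspension flow over this map with roof function $T$. In particular it preserves $\mu$, and for $f\ge0$,
\begin{equation}\label{eq:campbell}
\E_\mu\sum_{\text{reflections in }[0,t]}f(z,v)=t\int_{\Gamma_+}f\,d\rho,
\end{equation}
where $v$ is the velocity after the reflection. Taking $f=1$ gives $\tau\mathcal P/\sqrt{2\pi}$ expected reflections per transition. Finally, $v\mapsto-v$ preserves $\mu$ and reverses the flow, so the initial and final positions are exchangeable. \qed

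\subsection{Proof of Proposition \ref{prop:cost}}

Let $v_w$ be the $w$-component of the velocity. Drawing it and computing $Bw$ and $Bv_w$ costs $O(m^2)$. Given these vectors, the time of the next reflection is the minimum of $m$ exit times from A1 and the root of a quadratic equation for $h-c^\top w$. Advancing $w$, $h$ and $Bw$ costs $O(m)$.

Almost surely $\Omega$ has a unique normal at the point that is hit, so any supporting line of an active constraint supplies it. Its $w$-component is $B^\top y$ for a vector $y$ with at most two nonzero entries. The update \eqref{eq:reflect} of $v_w$ and $Bv_w$ therefore uses at most two columns of each of $AB^\top$ and $BAB^\top$, and costs $O(m)$. \qed

\subsection{Proof of Theorem \ref{thm:gap}}

The cost bound follows from Propositions \ref{prop:flow} and \ref{prop:cost}. For the spectrum we keep the notation of Section \ref{app:flow}, and write $\|\cdot\|$ for the norm of $L^2(\mu)$. By F2, $\Var(h)\le p+1$, so
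\[
\Cov(w,h)\preceq2\diag(S,p+1)\preceq2\Lambda\bar A,\qquad\text{that is,}\qquad\Cov(z)\preceq2\Lambda I .
\]
Let $F$ be a bounded function of $w$ with mean zero. Such functions are dense in the mean zero subspace.

\medskip\noindent\emph{The Poisson equation.} We claim that there is a vector field $b$ in the Sobolev space $H^1(\bar\Pi)$ with
\begin{equation}\label{eq:poisson}
\operatorname{div}b-\gamma^\top b=-F\ \text{ in }\Omega,\qquad b^\top\nu=0\ \text{ on }\partial\Omega,
\end{equation}
and
\begin{equation}\label{eq:bbounds}
\E|b|^2\le\tau^2\|F\|^2,\qquad \E|\nabla b|_{\rm F}^2\le\|F\|^2,
\end{equation}
where $|\cdot|_{\rm F}$ is the Frobenius norm.

Let $V_k$ be the convex function $\gamma^\top z+k\dist(z,\Omega)$, smoothed by a symmetric mollifier of radius $k^{-2}$. Smoothing changes it by at most $1/k$. Since $\bar\Pi$ is log-concave and integrable, $\gamma^\top z$ grows at least linearly on $\Omega$. So, for large $k$, the $V_k$ have a common lower bound that grows linearly on $\R^{p+1}$. The densities $\bar\Pi_k\propto e^{-V_k}$ then satisfy $\bar\Pi_k(\Omega^c)\to0$ and $\bar\Pi_k/\bar\Pi\to1$ uniformly on $\Omega$, and their covariances converge to that of $\bar\Pi$.

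Let $\mathcal D_k\varphi=\operatorname{div}\nabla\varphi-\nabla V_k^\top\nabla\varphi$. The image of $C_c^\infty$ under $\mathcal D_k$ is dense among the mean zero functions of $L^2(\bar\Pi_k)$ \citep{cfm}. Choose $\varphi_k\in C_c^\infty$ with $-\mathcal D_k\varphi_k$ within $1/k$ of $F-\bar\Pi_k(F)$ in that space. Integration by parts gives Bochner's identity, and with convexity,
\[
\E_k(\mathcal D_k\varphi_k)^2=\E_k|\nabla^2\varphi_k|_{\rm F}^2+\E_k(\nabla\varphi_k^\top\nabla^2V_k\nabla\varphi_k)\ge\E_k|\nabla^2\varphi_k|_{\rm F}^2 .
\]
Also $\E_k|\nabla\varphi_k|^2=-\Cov_k(\varphi_k,\mathcal D_k\varphi_k)$. By Cauchy--Schwarz and F4, this is at most $\{\tau^2+o(1)\}\E_k(\mathcal D_k\varphi_k)^2$.

A subsequence of $\nabla\varphi_k$ therefore converges weakly in $H^1(\bar\Pi)$ to a field $b$ satisfying \eqref{eq:bbounds}. For $\chi\in C_c^\infty(\R^{p+1})$ we have $\E_k(\nabla\varphi_k^\top\nabla\chi)=-\E_k(\chi\,\mathcal D_k\varphi_k)$. The contributions of $\Omega^c$ vanish in the limit by Cauchy--Schwarz, so $\E(b^\top\nabla\chi)=\E(F\chi)$. Taking $\chi$ supported in the interior of $\Omega$ gives the first part of \eqref{eq:poisson}. Green's formula for general $\chi$ then gives the second, in the sense of traces.

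\medskip\noindent\emph{A test function.} The flow defines a strongly continuous unitary group $U_t$ on $L^2(\mu)$. Let $\mathcal L$ be its generator, and put
\[
H=v^\top b(z),\qquad H'=v^\top\nabla b(z)\,v-\gamma^\top b(z).
\]
We show that $\mathcal LH=H'$. If $b$ is replaced by any smooth field with compact support, then $U_tH-H-\int_0^tU_sH'\,ds$ is the sum of the jumps of $H$ at reflections. A jump has size $2|v^\top\nu||b^\top\nu|$, so by \eqref{eq:campbell},
\[
\E_\mu\Big|U_tH-H-\int_0^tU_sH'\,ds\Big|\le t\int_{\partial\Omega}|b^\top\nu|\,\bar\Pi\,d\mathcal H .
\]
The boundary is locally Lipschitz, so by density and the trace theorem this inequality extends to $H^1$ fields with bounded support. Apply it to our $b$ times a smooth cutoff, for which the right side is zero, and let the cutoff tend to one. We obtain $U_tH-H=\int_0^tU_sH'\,ds$. As $H,H'\in L^2(\mu)$, this says that $H$ is in the domain of $\mathcal L$ and $\mathcal LH=H'$.

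Given $z$, the variable $H'$ has mean $-F$ by \eqref{eq:poisson}, and variance at most $2|\nabla b|_{\rm F}^2$. With \eqref{eq:bbounds} this gives
\begin{equation}\label{eq:H}
\langle F,\mathcal LH\rangle=-\|F\|^2,\qquad\|H\|^2\le\tau^2\|F\|^2,\qquad\|\mathcal LH\|^2\le3\|F\|^2 .
\end{equation}

\medskip\noindent\emph{The gap.} Let $\varsigma_F$ and $\varsigma_H$ be the spectral measures of $F$ and $H$ for $U_t$. Averaging $\cos(\omega t)$ over the exponential duration gives
\[
\langle F,PF\rangle=\int\frac{d\varsigma_F(\omega)}{1+\tau^2\omega^2}\ge0 .
\]
By the spectral theorem, Cauchy--Schwarz and \eqref{eq:H},
\[
\|F\|^4\le\int\frac{\tau^2\omega^2}{1+\tau^2\omega^2}\,d\varsigma_F\int(\tau^{-2}+\omega^2)\,d\varsigma_H\le4\,\langle F,(I-P)F\rangle\,\|F\|^2 .
\]
Thus $0\le\langle F,PF\rangle\le\frac34\|F\|^2$. Since $P$ is self-adjoint, every lag $k$ autocorrelation lies in $[0,(3/4)^k]$. The variance bounds follow from $1+2\sum_{k\ge1}(3/4)^k=7$. \qed

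\subsection{Proof of Theorem \ref{thm:cold}}

\noindent\emph{Neighbouring targets.} Put $y=\theta-\theta_0$. For $0<\alpha<1$, convexity and A2 give
\[
\Phi(\theta_0+\alpha y)\le\Phi(\theta_0+y)+(1-\alpha)\Delta .
\]
Substituting $\alpha y$ for $y$ in the normalizing integral of the $\theta$-marginal of $\Pi_s$, we obtain
\[
1\ge\alpha^de^{-(1-\alpha)\Delta}\,\E_s\exp\{s(1-\alpha^2)|y|^2/2\}.
\]
Apply Jensen's inequality and let $\alpha\uparrow1$. This gives
\begin{equation}\label{eq:second}
s\,\E_s|y|^2\le d+\Delta .
\end{equation}

Let $\zeta(s)$ be the log normalizing constant of $\Pi_s$. The variable $s\sum_kt'_k$ is the sum of $s|y|^2/2$ and an independent gamma variable with variance $d$. By F3, \eqref{eq:second} and $d\le m\le\Delta$,
\[
s^2\zeta''(s)=\Var_s\Big(s\sum_kt'_k\Big)\le s\,\E_s|y|^2+d\le3\Delta .
\]
Let $a,b$ be two consecutive values of $s$ in Step 1, in either order, and let $s=\max(a,b)$. For $1\le q\le2\ell$ we have $q|a-b|\le s/(4\sqrt\Delta)$. Convexity of $\zeta$ and Taylor's theorem give
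\begin{align}
\log\E_b(\Pi_a/\Pi_b)^q&=\zeta\{b+q(a-b)\}-\zeta(b)-q\{\zeta(a)-\zeta(b)\}\nonumber\\
&\le\tfrac12q^2(a-b)^2\sup_{u\ge3s/4}\zeta''(u)\le\tfrac16 .\label{eq:renyi}
\end{align}
This has three consequences.
\begin{enumerate}
\item[(a)] Taking $q=2$, we have $\chi^2(\Pi_a\,|\,\Pi_b)\le1$.
\item[(b)] Taking $q=\ell+1$, we have $\Pi_a(\Pi_a/\Pi_b>e)\le2e^{-\ell}$.
\item[(c)] For linear $f$, Cauchy--Schwarz, (a) and F1 give $\Var_a(f)\le\E_a(f-\E_bf)^2\le C\Var_b(f)$. So the two covariance matrices are within a universal factor of each other.
\end{enumerate}

\medskip\noindent\emph{The ends of the path.} By convexity and A2, $\Phi(\theta_0+y)-\Phi(\theta_0)\ge-\Delta|y|/r_0$ for all $y$, and the same difference is at most $\Delta|y|/r_0$ for $|y|\le r_0$. For the initial value of $s$, the total variation distance between $\Pi_s$ and the initial law of a walker is therefore at most $C\Delta\sqrt d\,e^{-3\ell/2}\le e^{-\ell}$.

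For the final value of $s$, we have $\E_\Pi(1-e^{-s|y|^2/2})\le sr_1^2/2\le e^{-\ell}/2$. So the $w$-marginal of $\Pi_s$ is within $e^{-\ell}$ of $\Pi$. The number of stages is at most $C\ell^2\sqrt\Delta$.

\medskip\noindent\emph{Step 1.} Consider the update of one group, where $a$ is the old value of $s$ and $b$ the new one. Suppose that all walkers are independent, that those being moved have law $\Pi_a$, and that the others all have law $\Pi_a$ or all have law $\Pi_b$.

By F1, truncation at $C\ell$ standard deviations and Hoeffding's inequality, each $2\times2$ sample covariance from $\ell^6$ walkers is within a factor two of its population value, except with probability $e^{-\ell}$. By (c), the bounds \eqref{eq:crudebounds} then hold for the target $\Pi_b$, except with probability $2me^{-\ell}$. Here we fix $C_0$ large enough to allow for (c) and for $2m$ walls.

Condition on the resting group, and suppose that \eqref{eq:crudebounds} holds. The moving walkers are still independent with law $\Pi_a$. By (a) and Theorem \ref{thm:gap}, after $4\ell$ transitions each is within $(3/4)^{4\ell}\le e^{-\ell}$ of $\Pi_b$ in total variation. Thus the new configuration of both groups is within $(2m+\ell^6)e^{-\ell}$ of the intended product law.

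Define an ideal run as follows. At the start, after each group update, and after discarding $t'$, replace the configuration by one with exactly the intended product law, using a maximal coupling. Each update depends only on the current configuration and fresh randomness, so the preceding bounds apply throughout the ideal run. Let $\mathcal E_1$ be the event that no replacement changes anything, that \eqref{eq:crudebounds} always holds, and that every moving walker starts at a point where $\Pi_a/\Pi_b\le e$. On $\mathcal E_1$ the actual and ideal runs agree. By (b) and a union bound,
\[
\Pr(\mathcal E_1^c)\le C\ell^2\sqrt\Delta\,(m+\ell^6)e^{-\ell}\le\varepsilon/2 .
\]

The restriction of $\Pi_a$ to $\{\Pi_a/\Pi_b\le e\}$ is at most $e\Pi_b$, and transitions preserve this domination. The expected cost of a transition on $\mathcal E_1$ is therefore at most $e$ times its stationary cost, and so at most $Cm^{5/2}\sqrt\ell$. Forming $A_0$ and the stored matrices takes $O(m^{5/2})$ operations. Indeed $A_0=(B^\top DB)^{-1}$ with $D$ block diagonal, so we may take $Q=A_0B^\top D^{1/2}$. Summing over transitions, walkers and stages gives $m^{5/2}\Delta^{1/2}\ell^C$.

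\medskip\noindent\emph{Step 2.} In the ideal run the walkers are now independent draws from $\Pi$. As above, $A_0$ satisfies \eqref{eq:crudebounds} except with probability $me^{-\ell}$. We show by induction that, with high probability,
\begin{equation}\label{eq:induction}
S\preceq8\vartheta_jA_j .
\end{equation}
For $j=0$ this follows from \eqref{eq:crudebounds}. For $j\ge1$, condition on the walkers used so far, and assume \eqref{eq:crudebounds} and \eqref{eq:induction} for $j-1$. The new pair forms a stationary chain. Between records, its kernel contracts mean zero functions in $L^2$ by a factor $(3/4)^{12\ell}\le e^{-3\ell}$. Each record $y_k$ is log-concave, with mean zero and covariance $S$.

Put $G=(S+\vartheta_jA_0)^{-1/2}$. Then $\E|Gy_k|^2\le\tr(A_0^{-1}S)/\vartheta_j\le2^j$. Define
\[
X_k=Gy_ky_k^\top G\;I(|Gy_k|^2\le C_12^j)+\vartheta_jGA_0G,\qquad\beta=C_12^j+1,
\]
so that $0\preceq X_k\preceq\beta I$. The indicator vanishes with probability at most $1/C_1$. By Cauchy--Schwarz and F1, this removes at most a fraction $CC_1^{-1/2}$ of the second moment in any direction. For $C_1$ large, it follows that $\E X_k\succeq I/2$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
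\[
\E\,e^{-X_k/\beta}\preceq\Big(1-\frac1{4\beta}\Big)I .
\]

We adapt the argument of \citet{aw}. Let $\Theta_k=\exp(-\sum_{l\le k}X_l/\beta)$. Both $\Theta_{k-1}$ and $e^{-X_k/\beta}$ have Frobenius norm at most $\sqrt p$. Applying the contraction entry by entry, the conditional mean of $e^{-X_k/\beta}$ given the chain up to the previous record differs from its mean by at most $\sqrt p\,e^{-3\ell}$, in root mean square Frobenius norm. The Golden--Thompson inequality gives
\[
\E\tr\Theta_k\le\E\tr(\Theta_{k-1}e^{-X_k/\beta})\le\Big(1-\frac1{4\beta}\Big)\E\tr\Theta_{k-1}+pe^{-3\ell}.
\]
With $N=N_j=8\ell\beta$ we obtain $\E\tr\Theta_N\le pe^{-2\ell}+4\beta pe^{-3\ell}\le2pe^{-2\ell}$. Hence
\[
\Pr\Big\{\lambda_{\min}\Big(\sum_{k\le N}X_k\Big)\le N/8\Big\}\le e^{\ell}\,\E\tr\Theta_N\le2pe^{-\ell}.
\]
Outside this event, $N^{-1}\sum_ky_ky_k^\top+\vartheta_jA_0\succeq S/8$. Since $\vartheta_j\ge1$, this proves \eqref{eq:induction}.

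Under the same conditioning $\E A_j=A_0+S$, so concavity and subadditivity give
\[
\E\,\cR(A_j)\le\cR(A_0)+\cR(S)\le Cm .
\]
Level $j$ makes at most $C\ell^22^j$ transitions, with $\Lambda\le Cm2^{-j}$. By Theorem \ref{thm:gap}, its expected cost on the event that the earlier levels succeed is at most $C\ell^32^{j/2}m^{5/2}\le C\ell^3m^3$. The matrix computations obey the same bound. Step 2 thus costs $m^3\ell^C\le m^{5/2}\Delta^{1/2}\ell^C$.

Let $\mathcal E_2$ be the event that \eqref{eq:crudebounds} and all instances of \eqref{eq:induction} hold in Step 2 of the ideal run. Then $\Pr(\mathcal E_2^c)\le(m+2pJ)e^{-\ell}\le\varepsilon/2$. Let $A^*=A_J$ on $\mathcal E_2$ and $A^*=S$ otherwise, and let $w^*$ be the unused walker of the ideal run. These are independent, and $\mathcal E=\mathcal E_1\cap\mathcal E_2$ has the required properties. \qed

\subsection{Proof of Theorem \ref{thm:Z}}

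Changing coordinates so that $A=I$ costs $O(m^3)$. Then $S\preceq8I$. In this proof put
\[
\ell=\lceil C\log(2\lambda m/\varepsilon)\rceil,\qquad\eta=\frac{\varepsilon^2}{p\ell^4},
\]
with $C$ sufficiently large. We show that each source of error is at most $C\varepsilon/\ell$ in root mean square, which suffices. Let $w_0,w_1,\dots$ be the stationary chain with parameters $(I,8)$. By F2 and Theorem \ref{thm:gap}, $\lceil1/\eta\rceil$ of its states estimate $\E(c^\top w)$ to this accuracy. By \eqref{eq:logZ}, it remains to estimate $\Ent(w)$.

\medskip\noindent\emph{An integral formula.} Let $e^{-W}$ be the density of $Y=Y_u$ in \eqref{eq:M}. The function $W$ is convex by F1, and differentiation gives
\begin{equation}\label{eq:tweedie}
\sqrt u\,\nabla W(Y)=\E(\xi|Y),\qquad\nabla^2W(Y)=u^{-1}I-u^{-2}\Cov(w|Y).
\end{equation}
In particular $\Cov(w|Y)\preceq uI$ and $\nabla^2W\preceq I/u$. The function $M$ is nondecreasing, and $M(u)\le p\min(u,8)$. De Bruijn's identity \citep{barron,gsv} states that $\Ent(Y_u)\to\Ent(w)$ as $u\downarrow0$, and that
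\begin{equation}\label{eq:debruijn}
\frac{d}{du}\Ent(Y_u)=\frac1{2u}\E|\E(\xi|Y)|^2=\frac p{2u}-\frac{M(u)}{2u^2}.
\end{equation}

For large $U$, the maximum entropy property of the Gaussian gives
\[
0\le\Ent(Y_U)-\frac p2\log(2\pi eU)\le\frac{4p}U .
\]
For small $u$, note that the distributional gradient of $\Pi$ has total mass $|c|$ plus the integral of $\Pi$ over the boundary of its support. This is at most $C\cR(I)\le C\lambda m$, by the argument following \eqref{eq:perimeter}. Convolution does not increase this mass, so $\E|\nabla W(Y)|\le C\lambda m$. By \eqref{eq:tweedie} and H\"older's inequality,
\[
\E|\E(\xi|Y)|^2\le(C\lambda m\sqrt u)^{2/3}(\E|\xi|^4)^{1/3}\le C(\lambda m^2)^{2/3}u^{1/3}.
\]
Integrating \eqref{eq:debruijn}, we find for $u_0=e^{-\ell}$ and any $U\ge p\ell/\varepsilon$ that
\begin{equation}\label{eq:entropy}
\Big|\Ent(w)-\frac p2\log(2\pi eu_0)-\frac12\int_{u_0}^U\frac{M(u)}{u^2}\,du\Big|\le\frac{C\varepsilon}\ell .
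\end{equation}

\medskip\noindent\emph{The grid.} Put $u_{k+1}=u_k(1+\eta\sqrt{1+u_k})$. Let $N$ be the first index with $u_N\ge p\ell/\varepsilon$, and take $U=u_N$. For $k<N$ we have $\eta\sqrt{1+u_k}\le1$, so
\begin{equation}\label{eq:gridcount}
N\le\sum_{k<N}\sqrt{1+u_k}\le\frac2\eta\log\frac U{u_0}\le\frac{C\ell}\eta .
\end{equation}
Use the weights $q_k=1/u_k-1/u_{k+1}\le\eta\sqrt{1+u_k}/u_k$. By monotonicity, $\sum_kq_kM(u_k)$ differs from the integral in \eqref{eq:entropy} by at most $\sum_kq_k\{M(u_{k+1})-M(u_k)\}$. The terms with $u_k\in[a,2a)$ contribute at most
\[
\eta\,\frac{\sqrt{1+2a}}{a}\,M(4a)\le C\eta p .
\]
There are at most $C\ell$ such dyadic ranges, so the total is at most $C\eta p\ell\le C\varepsilon/\ell$.

\medskip\noindent\emph{The conditional chain.} Fix $u=u_k$, and generate $Y$ from $w=w_k$. The law of $w$ given $Y$ has a planar augmentation, obtained from $\Pi$ by adding coordinates $t'_1,\dots,t'_p$, walls $t'_j\ge(w^{(j)}-Y^{(j)})^2/(2u)$ and the factor $\exp(-\sum_jt'_j)$. Superscripts denote coordinates. After drawing the new slacks, $(w_k,t')$ has exactly this law given $Y$. Use the preconditioner
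\[
A_u=\diag\{\min(u,1)I,\ I\}.
\]
The stored matrices for different $u$ are linear combinations of fixed ones, and cost $O(m^2)$ each.

By F3, for any vector $\alpha$,
\[
\Var(\alpha^\top t'\,|\,Y)\le\sum_j\alpha_j^2\,[1+\E\{(\xi^{(j)})^2|Y\}].
\]
By Jensen's inequality, $\E\exp[\E\{(\xi^{(j)})^2|Y\}/4]\le\sqrt2$. So all of these conditional moments are at most $C\ell$, except on an event of probability $e^{-20\ell}$. Outside that event,
\[
\Cov(w,t'\,|\,Y)\preceq2\diag(uI,C\ell I)\preceq\Lambda_uA_u,\qquad\Lambda_u=C\ell(1+u).
\]
Make $40\ell$ transitions with parameters $(A_u,\Lambda_u)$. Call the resulting $w$-component $w'_k$, and put $D_k=|w_k-w'_k|^2/2$. The estimator of the integral is $\sum_{k<N}q_kD_k$.

For the cost, average \eqref{eq:perimeter} over $Y$. By Fatou's lemma it suffices to bound the unconditional probability of being within $\delta$ of each constraint. Unconditionally $w\sim\Pi$, and $\min(u,1)\le1$, so the original walls contribute at most $C\lambda m\delta$. At a new wall, $t'_j$ and $\xi^{(j)}$ move by at most $\delta$, and the slack $t'_j-(\xi^{(j)})^2/2$ is exponential and independent of $\xi^{(j)}$. Each new wall therefore contributes at most $C\delta$. The height constraint contributes at most $\delta(|c|^2+3p+1)^{1/2}$.

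The mean rate of reflections is thus at most $C\lambda m$. The mean duration is at most $C\ell\sqrt{1+u}$, so $D_k$ has expected cost at most $C\lambda m^2\ell^2\sqrt{1+u_k}$. By \eqref{eq:gridcount}, the total is at most $C\lambda m^3\ell^7/\varepsilon^2$.

\medskip\noindent\emph{Bias and variance.} Put $\xi'=(Y-w'_k)/\sqrt u$, which is standard Gaussian. Then $D_k/u=|\xi-\xi'|^2/2$. This quantity and its square are sums of $O(p^2)$ terms, each a monomial in $\xi$ times a monomial in $\xi'$, of total degree at most four. Apply Theorem \ref{thm:gap} given $Y$ to each term, and Cauchy--Schwarz on the exceptional event. The first two moments of $D_k/u$ then differ by at most $Cp^2e^{-10\ell}$ from their values when $w_k$ and $w'_k$ are independent given $Y$. Since $q_ku_k\le1$ and $p,N\le e^\ell$, these differences are negligible in all sums below.

Suppose therefore that $w_k$ and $w'_k$ are conditionally independent. Then $\E D_k=M(u)$. Let $X$ be either $\xi$ or $w_k-\E w_k$, and let $X'$ be its conditional copy. Write $\mu_Y$ and $V_Y$ for the conditional mean and covariance of $X$. We have $V_Y\preceq\kappa I$, with $\kappa=1$ and $\kappa=u$ in the two cases. Since
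\[
\Var(X^\top X'\,|\,Y)=\tr V_Y^2+2\mu_Y^\top V_Y\mu_Y\le2\kappa\,\E(|X|^2\,|\,Y),
\]
expanding $|X-X'|^2$ gives
\begin{equation}\label{eq:varsplit}
\Var|X-X'|^2\le C\big(\Var|X|^2+\kappa\,\E|X|^2+\Var|\mu_Y|^2\big).
\end{equation}

For $u\le1$, take $X=\xi$. Then $|\mu_Y|^2=u|\nabla W|^2$ has gradient $2u\nabla^2W\nabla W$. By F3 and \eqref{eq:tweedie},
\[
\Var|\mu_Y|^2\le4u^2\,\E(\nabla W^\top\nabla^2W\nabla W)\le4u\,\E|\nabla W|^2\le4p .
\]
So \eqref{eq:varsplit} gives $\Var(D_k)\le Cpu^2$.

For $u>1$, take $X=w_k-\E w_k$. The map $Y\mapsto\mu_Y$ has derivative $\Cov(w|Y)/u$, of norm at most one. Also $Y$ is log-concave with covariance at most $9uI$. By F4, $\Var|\mu_Y|^2\le Cpu\psi_p^2$ and $\Var|X|^2\le Cp\psi_p^2$. So $\Var(D_k)\le Cp\ell u$.

In both cases $\Var(D_k)\le Cp\ell u^2/(1+u)$, and hence $\Var(q_kD_k)\le C\eta^2p\ell$.

Finally, given the main chain, the $D_k$ are independent and the law of $D_k$ depends only on $w_k$. By Theorem \ref{thm:gap}, the correlation of $D_k$ and $D_l$ is at most $(3/4)^{|k-l|}$ in absolute value. Using \eqref{eq:gridcount},
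\[
\Var\Big(\sum_{k<N}q_kD_k\Big)\le7\sum_{k<N}\Var(q_kD_k)\le C\eta p\ell^2=\frac{C\varepsilon^2}{\ell^2}.
\]
This completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:lgm}}

Parts (i) and (ii) are Theorems \ref{thm:gap} and \ref{thm:cold} with $m=2d$. Factorizing $\Sigma_0$ costs $O(d^3)$.

For (iii), use Theorem \ref{thm:cold} with failure probability $1/20$. By Markov's inequality there is a universal $\lambda$ such that $\cR(A^*)\le\lambda m$ with probability at least $19/20$. Given $A^*$, apply Theorem \ref{thm:Z} with accuracy $\varepsilon/5$. By Markov's inequality for the squared error, the error exceeds $\varepsilon$ with probability at most $1/25$. Stop the computation at twenty times the bound on its expected cost. The four failure probabilities sum to less than $1/4$.

For (iv), we have $\Phi\ge0$. If $|\theta|\le r_0$, then $|a_i^\top\theta|\le1$ for every row of $L$, and $-g_i\le2$ on $[-1,1]$ for both links. So $\Phi\le2d+1/2\le3d$ on this ball. The proof of \eqref{eq:second} applies with $s=1$ and with the negative log-likelihood in place of $\Phi$. That function is nonnegative and equals $d\log2$ at the origin. Hence $\E_\Pi|\theta|^2\le d+d\log2\le2d$. \qed

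\end{document}
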